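\documentclass{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{\bf Characterizations of distributions with or without atoms via bivariate regression of record values and order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the regression of a statistic of record values on one earlier and one later record value, with any number of spacings between them. The statistic is a sum of nondecreasing functions, at least one strictly increasing. The parent law may be continuous, discrete or mixed, and is compared with laws having the same null sets. If the support is infinite or sufficiently large, we prove that this one regression determines the hazard odds, up to a constant factor, on the range of the regressed records. The same regression for weak records determines the hazard measure up to a constant factor. For order statistics, with ties allowed, it determines the law itself.
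\end{abstract}

\vspace{0.3cm}\noindent {\it MSC Classification:} 62G30; 62E10.

\vspace{0.3cm}\noindent {\it Keywords:} characterizations, record values, weak records, order statistics, ties, Cox model.

\section{Discussion of results}

We begin with the notation. Let $X,X_1,X_2,\ldots$ be independent with a common law $F$ on the real line; we also write $F$ for its c.d.f. and $r\le\infty$ for its right endpoint. The observations that are larger than all their predecessors are the record values $R_1=X_1<R_2<\cdots$. Those that are at least as large as all their predecessors are the weak record values $W_1\le W_2\le\cdots$ (see Vervaat (1973) and Arnold et al. (1998)). If $F$ has an atom at $r$, there are only finitely many records, and we work on the event that those mentioned exist.

Fix integers $m,n\ge1$ and a function
\begin{equation}\label{G}
G(x_1,\ldots,x_n)=g_1(x_1)+\cdots+g_n(x_n),
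\end{equation}
where {\it the $g_j$ are nondecreasing real functions on the line and at least one of them is strictly increasing}. Our subject is the regression
\begin{equation}\label{reg}
E[G(R_{m+1},\ldots,R_{m+n})\mid R_m=u,\ R_{m+n+1}=v].
\end{equation}
It is the mean of a bounded conditional distribution, so no moment condition is needed. Since some $g_j$ may vanish, (\ref{reg}) covers a single record value, or the sample mean of several, at any distances from the two covariates.

Earlier work on (\ref{reg}) asks whether its form under the exponential law characterizes that law among regular continuous ones. Bairamov et al. (2005) treat adjacent covariates, and Yanev et al. (2008) allow one covariate to be non-adjacent. Yanev (2012, 2017) treats a single record value and two non-adjacent covariates, assuming several derivatives of $F$ and conditions on the hazard rate at the left endpoint. For the sample mean, Yanev (2010) extends a result of Akhundov and Nevzorov to a second covariate at most two spacings away, and leaves general spacings open. The case $n=1$ is closely related to identification by doubly truncated means (Ruiz and Navarro (1996)). For discrete laws, the results we know concern one covariate; see Franco and Ruiz (2001), Danielak and Dembi\'nska (2007) and, for the difficulties caused by non-adjacency, Karczewski and Weso{\l}owski (2015).

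Behind these results lies a general question: how much of $F$ does (\ref{reg}) determine, whatever its form and whatever the type of $F$? A regression is defined only up to null sets. We therefore compare laws $F$ and $\tilde F$ with the same null sets, and say that their regressions {\it coincide} if they are equal almost surely. For discrete laws this assumption means that the atoms are at the same points. Define the hazard measure and the hazard odds measure by
\[
H(dx)=\frac{F(dx)}{P(X\ge x)},\qquad O(dx)=\frac{F(dx)}{P(X>x)},
\]
where the denominators are positive. Let $\ell$ be the essential infimum of $R_m$. The regressed records lie in $(\ell,r)$, and this interval is the same for $F$ and $\tilde F$.

\vspace{0.4cm}{\bf Theorem 1}\ {\it Let $G$ be as in (\ref{G}). Suppose $F$ and $\tilde F$ have the same null sets and their support has at least $16(n+1)^3$ points in $(\ell,r)$. Then their regressions (\ref{reg}) coincide if and only if, for some $c>0$,
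\begin{equation}\label{cox}
\tilde O=c\,O\qquad\mbox{on }(\ell,r).
\end{equation}}

The support condition holds whenever the support is infinite. The law may have a singular part or a dense set of atoms. For continuous laws, (\ref{cox}) says that $1-\tilde F=(1-F)^c$. For discrete laws it says that the odds of the hazard rates are proportional. Thus the laws that share a regression are exactly those related, on $(\ell,r)$, by the model of Cox (1972).

The hypotheses cannot simply be dropped.
\begin{itemize}
\item The exponential and geometric laws have different null sets, and both satisfy $E[R_2\mid R_1,R_3]=(R_1+R_3)/2$.
\item For the non-monotone statistic $R_3-R_2$, the exponential law and the Weibull law with shape $1/2$ have the same regression on $(R_1,R_4)$ (see Yanev and Ahsanullah (2009)).
\item If $(\ell,r)$ contains exactly $n+1$ support points, only the value of (\ref{reg}) at $u=\ell$, $v=r$ depends on $O$. For $n\ge2$ this one continuous function cannot determine the $n$ ratios of the odds. We do not claim that $16(n+1)^3$ is the best bound.
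\end{itemize}

In the next two corollaries $p_1,\ldots,p_n$ are nonnegative weights with sum one. The first settles the problem of Yanev (2010) for strictly monotone $g$ and a positive density. No derivatives are required, although, unlike that paper, we do not admit non-monotone $g$.

\vspace{0.4cm}{\bf Corollary 1}\ {\it Let $X>0$ have a density that is positive almost everywhere on $(0,\infty)$, and let $g$ be strictly monotone on $[0,\infty)$. Then $F$ is exponential if and only if, for almost all $0<u<v$,
\begin{multline*}
E\Big[\sum_{j=1}^np_jg(R_{m+j})\,\Big|\,R_m=u,R_{m+n+1}=v\Big]\\
=n\sum_{j=1}^np_j\binom{n-1}{j-1}\int_0^1g(u+(v-u)z)\,z^{j-1}(1-z)^{n-j}dz.
\end{multline*}}

{\bf Corollary 2}\ {\it Let $X$ have support $\{0,1,2,\ldots\}$, and let $g$ be strictly monotone. Then $P(X=x)=Cq^x$ for all integers $x\ge m$, with some $C>0$ and $0<q<1$, if and only if, for all integers $u\ge m-1$ and $v>u+n$,
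\begin{multline*}
E\Big[\sum_{j=1}^np_jg(R_{m+j})\,\Big|\,R_m=u,R_{m+n+1}=v\Big]\\
=\binom{v-u-1}{n}^{-1}\sum_{j=1}^np_j\sum_{u<x<v}g(x)\binom{x-u-1}{j-1}\binom{v-x-1}{n-j}.
\end{multline*}}

For weak records there is no condition on the size of the support.

\vspace{0.4cm}{\bf Theorem 2}\ {\it Let $G$ be as in (\ref{G}), and suppose $F$ and $\tilde F$ have the same null sets. Then their regressions
\[
E[G(W_{m+1},\ldots,W_{m+n})\mid W_m=u,\ W_{m+n+1}=v]
\]
coincide if and only if $\tilde H=cH$ for some $c>0$.}

\vspace{0.4cm}
Our last theorem concerns the order statistics $X_{1:N}\le\cdots\le X_{N:N}$. When ties are possible, these in general do not form a Markov chain (Nagaraja (1982)), and the regression at $(u,v)$ also depends on the mass that $F$ puts outside $[u,v]$.

\vspace{0.4cm}{\bf Theorem 3}\ {\it Let $G$ be as in (\ref{G}), let $N\ge m+n+1$, and suppose $F$ and $\tilde F$ have the same null sets. Then their regressions
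\[
E[G(X_{m+1:N},\ldots,X_{m+n:N})\mid X_{m:N}=u,\ X_{m+n+1:N}=v]
\]
coincide if and only if $F=\tilde F$.}

\vspace{0.4cm}
In particular, for $N\ge3$, the regression of the sample mean on the sample minimum and maximum identifies every law among those with the same null sets. Das Gupta et al. (1993) studied the case where this regression is the midrange, which leads to the continuous and discrete uniform laws.

The third example above shows the obstacle in Theorem 1. For a discrete law, the shortest informative interval gives one equation for $n$ unknowns, so one cannot argue by letting the covariates approach each other. We instead let them cross. The equality of two regressions is the vanishing, for $u<v$, of a kernel of finite rank. It therefore persists for $u\ge v$ within each of finitely many blocks, and there it becomes an equality of regressions of the weak record type. These can be compared on arbitrarily short intervals. Theorem 3 combines the same local comparison with a maximum principle for $\tilde F-F$.

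\section{Proofs}

A tilde marks quantities computed from the second law or measure. ``By symmetry'' refers to the reflection $x\mapsto-x$, which replaces $g_j(x)$ by $-g_{n+1-j}(-x)$.

Let $w$ be a finite measure on a compact interval. For a Borel set $B$ put $e_0(B)=h_0(B)=1$ and
\begin{align*}
e_k(B)&=w^{\otimes k}\{x\in B^k:x_1<\cdots<x_k\},\\
h_k(B)&=w^{\otimes k}\{x\in B^k:x_1\le\cdots\le x_k\}.
\end{align*}
Normalizing $w^{\otimes k}$ on these sets gives the laws of the {\it strict} and the {\it weak $k$-configuration} on $B$. Write $\varphi(B)$ for the mean of $G$ at a weak $n$-configuration on $B$. Note that $w(B)^k/k!\le h_k(B)\le w(B)^k$.

Let $c_k$ stand for either $e_k$ or $h_k$. For disjoint $B$ and $B'$, the number $\xi_k$ of points in $B$ of a $k$-configuration on $B\cup B'$ satisfies
\begin{equation}\label{count}
P(\xi_k=i)=c_i(B)c_{k-i}(B')/c_k(B\cup B').
\end{equation}
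If $a$ is the non-atomic mass of $B$, the generating functions of $e_k(B)$ and $h_k(B)$ are $e^{az}\prod_{x\in B}(1+zw\{x\})$ and $e^{az}\prod_{x\in B}(1-zw\{x\})^{-1}$. Convolution preserves log-concavity of sequences without internal zeros (Karlin (1968)). Hence $c_k(B)/c_{k-1}(B)$ is nonincreasing in $k$ as long as it is defined.

We compare means by the following formula. For two bounded random vectors $Y,Y'$ with nondecreasing coordinates, let $\xi_{j,y}$ and $\xi'_{j,y}$ count their coordinates in the half-line $\{g_j>y\}$. Then
\begin{equation}\label{layer}
EG(Y)-EG(Y')=\sum_{j=1}^n\int\big[P(\xi_{j,y}>n-j)-P(\xi'_{j,y}>n-j)\big]dy.
\end{equation}

The first lemma is a likelihood ratio argument of the kind used by Efron (1965).

\vspace{0.3cm}{\bf Lemma 1}\ In (\ref{count}), if $c_k(B\cup B')>0$, then for $1\le i\le k$
\[
P(\xi_k\ge i)-P(\xi_{k-1}\ge i)\ge P(\xi_k=k)\,P(\xi_{k-1}<i).
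\]

{\bf Proof.} On $\{0,\ldots,k-1\}$ the law of $\xi_k$ has a density with respect to that of $\xi_{k-1}$. This density is proportional to $c_{k-i}(B')/c_{k-1-i}(B')$, which is nondecreasing in $i$. With $\pi=P(\xi_k=k)$ we get $P(\xi_k\ge i)\ge\pi+(1-\pi)P(\xi_{k-1}\ge i)$. \hfill$\Box$

\vspace{0.3cm}{\bf Lemma 2}\ Let $w$ be a finite measure on $[a,b]$, and let the $g_j$ be merely nondecreasing. Suppose $a\le x_1<x_2<x_3\le b$, $w([x_1,x_2])>0$, $w([x_3,b])>0$, and $g_j(x_2)<g_j(x_3)$ for some $j$. Then there is a positive function $D$ on $[a,x_1]$, with $\log D$ of bounded variation, such that
\[
\varphi((x,b])-\varphi([a,b])=\int_{[a,x]}D\,dw\qquad(a\le x\le x_1).
\]

{\bf Proof.} Let $\varphi_1(x)$ be the mean of $G(x,Y)$, where $Y$ is a weak $(n-1)$-configuration on $[x,b]$. Put $Z(x)=h_n((x,b])$ and $A(x)=Z(x)\varphi((x,b])$. Integrating over the first coordinate last gives $dZ=-h_{n-1}([x,b])\,dw$ and $dA=\varphi_1\,dZ$. The quotient rule
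\[
d(A/Z)=\frac{Z(x-)\,dA-A(x-)\,dZ}{Z(x-)Z(x)}
\]
yields the required formula with
\[
D(x)=\frac{h_{n-1}([x,b])}{h_n((x,b])}\,\{\varphi([x,b])-\varphi_1(x)\}.
\]
All the integrals involved have bounded variation in $x$, as does $g_1$, and the normalizing constants are bounded away from zero. It remains to bound the expression in braces from below.

Apply (\ref{layer}) to it. A half-line containing $x$ contributes zero, and any other contributes a nonnegative amount by Lemma 1. For $g_j(x_2)\le y<g_j(x_3)$, Lemma 1 shows that the integrand is at least
\[
\frac{h_n([x_3,b])}{h_n([a,b])}\cdot\frac{h_{n-1}([x_1,x_2])}{h_{n-1}([a,b])},
\]
which is positive and does not depend on $x$. \hfill$\Box$

\vspace{0.3cm}
The next lemma finds intervals on which a function is almost decreasing, with a margin.

\vspace{0.3cm}{\bf Lemma 3}\ Let $f$ have locally bounded variation on an open interval, let $df=\nu^+-\nu^-$ be the Jordan decomposition, and let $\varepsilon>0$. For $\nu^-$-almost every $s$ there are arbitrarily small $\eta>0$ for which, writing $B_\eta=[s-\eta,s+\eta]$, the number $d=\min\{1,\nu^-(B_\eta)/2\}$ is positive and the following holds.

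Let $K\supset(s-2\eta,s+2\eta)$ be a bounded open interval with $df=0$ on $K\setminus B_{2\eta}$. Let $\tau\in K\cap B_{2\eta}$ divide $K$ into a left part $L$ and a right part $R$. Then, for $\lambda$ equal to one of $f(\tau\pm)$, almost everywhere
\begin{equation}\label{window}
f\ge\lambda-\varepsilon d\ \mbox{ on }L,\qquad f\le\lambda+\varepsilon d\ \mbox{ on }R.
\end{equation}
Moreover, one of these two bounds improves by $d$ on at least a quarter of the length of its interval.

\vspace{0.2cm}{\bf Proof.} By the differentiation theorem for Radon measures (Evans and Gariepy (1992), Section 1.6), for $\nu^-$-almost every $s$ we have $\nu^+(B_\eta)/\nu^-(B_\eta)\to0$ and $\liminf\nu^-(B_\eta)/\eta>0$ as $\eta\to0$. The second property forces $\nu^-(B_{2\eta})\le3\nu^-(B_\eta)$ for arbitrarily small $\eta$. For such $\eta$, if small enough, $\nu^+(B_{2\eta})\le\varepsilon d$. This gives (\ref{window}) for both choices of $\lambda$.

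One of $B_\eta\cap[\tau,\infty)$ and $B_\eta\cap(-\infty,\tau]$ has $\nu^-$-measure at least $d$. In the first case take $\lambda=f(\tau-)$. Then $f\le\lambda+\varepsilon d-d$ on the part of $R$ beyond $s+\eta$. This part has length at least $\eta$, and the rest of $R$ has length at most $3\eta$. The second case is symmetric. \hfill$\Box$

\vspace{0.3cm}{\bf Lemma 4}\ Let $w$ and $\tilde w$ be finite measures on $[a,b]$ with the same null sets, and let $G$ be as in (\ref{G}). If $\varphi([u,v])=\tilde\varphi([u,v])$ for $w\otimes w$-almost all $u\le v$, then $\tilde w$ is a constant multiple of $w$.

\vspace{0.2cm}{\bf Proof.} Let $I$ be an interval of positive mass. For each $\delta>0$, the pairs $u\le v$ in $I$ with $w(I\setminus[u,v])<\delta$ have positive measure. Hence $\varphi(I)=\tilde\varphi(I)$ for every such $I$.

For $0<s<w([a,b])$ put $Q(s)=\inf\{x:w([a,x])\ge s\}$. Then $Q$ carries Lebesgue measure to $w$. Each atom of $w$ corresponds to an {\it atom interval} on which $Q$ is constant. Let
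\[
f=\log\frac{d\tilde w}{dw}\circ Q.
\]
We must show that $f$ is almost everywhere constant.

{\it Regularity.} If $Q$ is constant on a right neighbourhood of $s$, so is $f$. Otherwise there are $s<s_1<s_2<s_3$ with distinct values $x_i=Q(s_i)$. Lemma 2 applies to both measures and gives $D\,dw=\tilde D\,d\tilde w$ on $[a,x_1]$. So $f$ agrees almost everywhere on $(s,s_1)$ with a function of bounded variation. By symmetry the same holds to the left of $s$. We may therefore take $f$ to have locally bounded variation.

{\it A monotonicity property.} Let $\mu_k(A)=h_k(A)/h_{k-1}(A)$, where $w(A)>0$ and $1\le k\le n$. Multiplying $w$ by a constant multiplies $\mu_k$ by that constant. If $w$ is multiplied by $e^t$ on $B\subset A$ only, giving a measure $w_t$, then (\ref{count}) and Lemma 1 give
\[
\frac{d}{dt}\log\mu_k(A)=E\xi_k-E\xi_{k-1}\ge P(\xi_k=k)\ge\frac1{k!}\left(\frac{w_t(B)}{w_t(A)}\right)^k.
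\]
Thus $\mu_k(A)$ does not decrease when $w$ is multiplied by a bounded function that is at least one: use the formula repeatedly for simple functions, and then approximate. Also, if $w(B)\ge w(A)/4$ and $|t|\le1$, the derivative is at least $\kappa=11^{-n}/n!$.

{\it Comparison.} Suppose $\nu^-\ne0$, and apply Lemma 3 with $\varepsilon=\kappa/3$. Let $K$ be $(s-2\eta,s+2\eta)$ enlarged by the open atom intervals, if any, that contain its endpoints. Then $Q$ carries Lebesgue measure on $K$ to the restriction of $w$ to an interval $I$. This restriction is not a point mass, since $f$ is not constant on $K$.

Any division of $I$ into a left part $I_1$ and a right part $I_2$, both of positive mass, corresponds to a point $\tau$ as in Lemma 3. By that lemma and the monotonicity property, for all $1\le k,k'\le n$,
\[
\log\frac{\tilde\mu_k(I_1)}{\mu_k(I_1)}-\log\frac{\tilde\mu_{k'}(I_2)}{\mu_{k'}(I_2)}\ge\kappa d-2\varepsilon d>0.
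\]
Let $\xi$ count the points in $I_2$ of a weak $n$-configuration on $I$. By (\ref{count}),
\[
\frac{P(\xi=i+1)}{P(\xi=i)}=\frac{\mu_{i+1}(I_2)}{\mu_{n-i}(I_1)}\qquad(0\le i<n).
\]
Each of these ratios is strictly smaller for $\tilde w$. Hence $\tilde P(\xi\ge i)<P(\xi\ge i)$ for $1\le i\le n$. Since some $g_j$ is strictly increasing, (\ref{layer}) gives $\tilde\varphi(I)<\varphi(I)$, a contradiction. Therefore $\nu^-=0$, and $\nu^+=0$ by symmetry. \hfill$\Box$

\subsection{Proof of Theorem 1}

Given $R_k=x<r$, the next record is distributed as $X$ given $X>x$. Hence $(R_1,\ldots,R_k)$ has the law
\begin{equation}\label{joint}
O(dx_1)\cdots O(dx_{k-1})F(dx_k)\qquad(x_1<\cdots<x_k).
\end{equation}
Take $w=O$, and let $A(I)$ be the integral of $G$ with respect to $O^{\otimes n}$ over $x_1<\cdots<x_n$ in $I$. By (\ref{joint}), the covariates have the law
\[
e_{m-1}((-\infty,u))\,e_n((u,v))\,O(du)F(dv)\qquad(u<v),
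\]
and (\ref{reg}) equals $A((u,v))/e_n((u,v))$, the mean of $G$ at a strict $n$-configuration on $(u,v)$.

\vspace{0.2cm}\underline{Sufficiency of (\ref{cox})}. Almost surely $(u,v)\subset(\ell,r)$, and the constant $c$ cancels in the ratio.

\vspace{0.2cm}\underline{Necessity of (\ref{cox})}. If the regressions coincide, then
\begin{equation}\label{cross}
A(I)\tilde e_n(I)-\tilde A(I)e_n(I)=0
\end{equation}
for $I=(u,v)$ and almost all $u<v$ with respect to $e_{m-1}((-\infty,u))O(du)F(dv)$. (It is trivial when $e_n(I)=0$.) Now let $I$ be any interval with endpoints in $(\ell,r)$. The law of $R_m$ has mass to the left of $I$, and $F$ has mass to its right. Since $e_{m-1}((-\infty,u))$ is nondecreasing, the pairs with $I\subset(u,v)$ and $F((u,v)\setminus I)<\delta$ have positive measure for every $\delta>0$. Letting $\delta\to0$ proves (\ref{cross}) for $I$.

Fix $[a,b]\subset(\ell,r)$ with at least $16(n+1)^3$ support points in its interior. It is enough to prove that $\rho=d\tilde O/dO$ is almost everywhere constant on $[a,b]$.

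\vspace{0.2cm}{\it Step 1: reciprocity.} We calculate with a formal variable $\zeta$ satisfying $\zeta^2=0$. Let ${\bf N}(x)$ be the matrix indexed by $0,\ldots,n$ whose $(j-1,j)$ entry is $1+\zeta g_j(x)$ and whose other entries are zero. For an interval $I\subset[a,b]$ define the product integral (cf. Gill and Johansen (1990))
\[
{\bf M}(I)=\sum_{k=0}^n\ \int_{x_1<\cdots<x_k\ {\rm in}\ I}{\bf N}(x_1)\cdots{\bf N}(x_k)\,dO^{\otimes k}.
\]
Its $(0,n)$ entry is $e_n(I)+\zeta A(I)$. Products of more than $n$ matrices ${\bf N}$ vanish, and ${\bf M}(I\cup I')={\bf M}(I){\bf M}(I')$ when $I'$ follows $I$. We claim that
\begin{equation}\label{inverse}
{\bf M}(I)^{-1}=\sum_{k=0}^n(-1)^k\int_{x_1\ge\cdots\ge x_k\ {\rm in}\ I}{\bf N}(x_1)\cdots{\bf N}(x_k)\,dO^{\otimes k}.
\end{equation}
This follows on multiplying the two sums, because for $k\ge1$
\[
\sum_{i=0}^k(-1)^{k-i}\,1\{x_1<\cdots<x_i\}\,1\{x_{i+1}\ge\cdots\ge x_k\}=0.
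\]
Indeed, either no term or exactly two consecutive terms are nonzero. Formula (\ref{inverse}) is a matrix form of the classical relation between elementary and complete symmetric functions, and our use of it is in the spirit of the reciprocity theorems of Stanley (1974).

If $O(I)>0$, the $(0,n)$ entry of (\ref{inverse}) is
\begin{equation}\label{entry}
(-1)^nh_n(I)\,\{1+\zeta\varphi^*(I)\},
\end{equation}
where $\varphi^*$ is the weak mean $\varphi$ with $g_1,\ldots,g_n$ taken in reverse order.

\vspace{0.2cm}{\it Step 2: $\rho$ is a step function.} Call the sets $[a,x)$ and $[a,x]$, $a\le x\le b$, {\it cuts}. They are totally ordered by inclusion. For any two cuts $s,t$ write
\[
({\bf M}(s)^{-1}{\bf M}(t))_{0n}=Z(s,t)+\zeta Y(s,t),\qquad \Delta=Y\tilde Z-\tilde YZ.
\]
The kernel $Z$ is a sum of $n+1$ products of a function of $s$ and a function of $t$, and $Y$ is a sum of $2(n+1)$ such products. Hence $\Delta(s,t)=\langle\alpha(s),\beta(t)\rangle$, where $\alpha$ and $\beta$ take values in $\mathbb R^p$ and $p=4(n+1)^2$.

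For $s\subset t$ we have ${\bf M}(s)^{-1}{\bf M}(t)={\bf M}(t\setminus s)$, so $\Delta(s,t)=0$ by (\ref{cross}). Thus $\beta(t)$ is orthogonal to
\[
V_t={\rm span}\{\alpha(s):s\subset t\}.
\]
These spaces increase with $t$. The cuts therefore fall into at most $p+1$ consecutive classes on which $V_t$ is constant. If $s$ and $t$ are in one class, then $\alpha(s)\in V_s=V_t$. So $\Delta(s,t)=0$ {\it whichever of the two cuts is larger}.

The points $x$ for which both $[a,x)$ and $[a,x]$ belong to a given class form an interval $B$. At most $p$ points belong to none of these intervals. For $u\le v$ in $B$ take $s=[a,v]$ and $t=[a,u)$. Then ${\bf M}(s)^{-1}{\bf M}(t)={\bf M}([u,v])^{-1}$. By (\ref{entry}), the equation $\Delta(s,t)=0$ says that
\[
\varphi^*([u,v])=\tilde\varphi^*([u,v])\qquad\mbox{whenever }O([u,v])>0.
\]
Lemma 4, applied on compact subintervals of $B$, shows that $\rho$ is almost everywhere constant on $B$. We have divided $[a,b]$ into at most $2p+1$ intervals, some possibly single points, on each of which $\rho$ is constant.

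\vspace{0.2cm}{\it Step 3: the constants are equal.} We have $e_k([a,b])>0$ for $k=16(n+1)^3$, and $k>(2p+1)(2n-1)$. So one of the intervals has $e_{2n}>0$. Join to it neighbouring intervals for as long as they have zero mass or the same value of $\rho$, and call the result $R$. Suppose $R\ne[a,b]$. By symmetry we may assume that the interval $L$ just to its left has positive mass and a different value of $\rho$.

Let $\xi$ count the points in $R$ of a strict $n$-configuration on $L\cup R$. Passing from $O$ to $\tilde O$ multiplies the law of the configuration by a constant times $\theta^\xi$, with $\theta\ne1$. Given $\xi=i$, the points form a strict $(n-i)$-configuration on $L$ followed by a strict $i$-configuration on $R$.

When $i$ increases by one through its possible values, every coordinate increases stochastically. Indeed, one coordinate moves from $L$ to $R$. For the others use Lemma 1, with $B$ a right part of $R$ or a left part of $L$. Hence $E[G\mid\xi=i]$ is nondecreasing in $i$.

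Both $n-1$ and $n$ are possible values of $\xi$, and the increase between them is strict. To see this, use $e_{2n}(R)>0$ to find $x'<x''$ such that $e_n$ is positive on both $R\cap(-\infty,x']$ and $R\cap[x'',\infty)$. By Lemma 1 the $j$th integrand in (\ref{layer}) is positive for $g_j(x')\le y<g_j(x'')$.

It follows that the weight $\theta^\xi$ changes the mean of $G$. This contradicts (\ref{cross}) for $I=L\cup R$. Hence $R=[a,b]$, and the theorem is proved. \hfill$\Box$

\vspace{0.3cm}
For the corollaries, extend $g$ to a strictly monotone function on the line and take $g_j=p_jg$, changing the sign if $g$ decreases. In Corollary 1 let $\tilde F$ be exponential. Its strict configurations are uniform order statistics, which gives the stated regression, and (\ref{cox}) means that $F$ has a constant hazard rate. In Corollary 2 let $\tilde F$ be geometric. Its strict configurations are uniformly chosen $n$-element sets of integers. Here $\ell=m-1$, and (\ref{cox}) means that $P(X=x)/P(X>x)$ is constant for $x\ge m$.

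\subsection{Proof of Theorem 2}

The law of $(W_1,\ldots,W_k)$ is $H(dx_1)\cdots H(dx_{k-1})F(dx_k)$ on $x_1\le\cdots\le x_k$. So the law of the covariates has the same null sets as $H\otimes H$ on $u\le v$, and the regression is $\varphi([u,v])$ with $w=H$.

\underline{Sufficiency}. The constant $c$ cancels in $\varphi$.

\underline{Necessity}. Apply Lemma 4 on an increasing sequence of intervals $[a,b]$, with $P(X\ge b)>0$, whose union carries $F$. \hfill$\Box$

\subsection{Proof of Theorem 3}

\underline{Sufficiency} is trivial.

\vspace{0.2cm}\underline{Necessity}. Let $Q$ be the quantile function of $F$, and put
\[
f=\log\frac{d\tilde F}{dF}\circ Q,\qquad T(s)=\int_0^se^{f(t)}dt.
\]
A sample from $F$ is the image under $Q$ of a uniform sample on $(0,1)$. A sample from $\tilde F$ is the image under $Q$ of a sample with the continuous, strictly increasing c.d.f. $T$. We work with these samples on $(0,1)$, and with $g_j\circ Q$ in place of $g_j$.

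Suppose $F\ne\tilde F$. Interchanging the two laws if necessary, we may assume that $T(s)-s$ has a positive maximum. Let $\sigma$ be the largest point at which it is attained. Then
\begin{equation}\label{ab}
\alpha:=\frac{T(\sigma)}{\sigma}>1>\frac{1-T(\sigma)}{1-\sigma}=:\beta.
\end{equation}
Let $S$ be the complement in $(0,1)$ of the open atom intervals $(F(x-),F(x))$, and let $S'$ be the set of its accumulation points in $(0,1)$. Since $T$ is linear on atom intervals, $\sigma\in S$. A {\it cell} is a closed atom interval or a single point of $S'$. Every point of $(0,1)$ lies in a cell.

\vspace{0.2cm}{\it Step 1: a comparison principle.} Let $I$ and $J$ be cells, with $I$ on the left, that are either disjoint or adjacent atom intervals. Let $\Phi(I,J)$ be the conditional mean of $G$ given that the $m$th order statistic is in $I$ and the $(m+n+1)$th is in $J$. For the uniform sample, these two statistics then have a density proportional to
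\[
s^{m-1}(t-s)^n(1-t)^{m'-1},\qquad m'=N-m-n,
\]
with respect to the uniform law on $I\times J$. Given their values, the $n$ statistics between them are uniform order statistics on $(s,t)$. The same description holds for the second sample after applying $T$.

The hypothesis gives
\begin{equation}\label{cells}
\Phi(I,J)=\tilde\Phi(I,J)
\end{equation}
for $I=[F(u-),F(u)]$, $J=[F(v-),F(v)]$ and $F\otimes F$-almost all $u<v$. Every neighbourhood of a point of $S'$ contains $[F(u-),F(u)]$ for a set of $u$ of positive measure. By continuity in the endpoints, (\ref{cells}) holds for all the pairs of cells described above.

For $0\le i<n$ and $p\in\{m,m'\}$, let $M_{i,p}(y,y',z)$ be the mean of the density proportional to
\[
\phi(x)=x^i(1-x/z)^{p-1}\qquad\mbox{on }[y,y'].
\]
Here $0\le y\le y'\le z\le\infty$, $0<y'<\infty$ and $y<z$; if $y=y'$, the mean is $y$. Each of these functions $M$ has three properties.
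\begin{itemize}
\item[(a)] It is continuous, homogeneous of degree one, and nondecreasing in each argument.
\item[(b)] If $y'\le z/2$, then $|\log M(y,y',z)-\log M(y,y',\infty)|\le2Ny'/z$.
\item[(c)] If $y<y'\le z/2$, then $\partial\log M/\partial\log y'\ge\kappa_0:=2^{-n-2N-3}$.
\end{itemize}
Monotonicity in (a) follows from likelihood ratio ordering. For (b), note that $(1-x/z)^{p-1}$ lies between $e^{-2Ny'/z}$ and $1$. For (c), we have
\[
\frac{\partial M}{\partial y'}=\phi(y')\int_y^{y'}(y'-x)\phi(x)dx\Big/\Big(\int_y^{y'}\phi(x)dx\Big)^2.
\]
Now $\phi\le2^N\phi(y')$ on $[y,y']$, $\phi\ge2^{-n}\phi(y')$ on its upper half, and $M\le y'$.

Let $K=(\min I,\max J)$, and take $\tau\in K$ with $\max I\le\tau\le\min J$. Let $\xi$ count the intermediate order statistics that exceed $\tau$. Integration over $I\times J$ gives, for $0\le i<n$,
\[
\frac{P(\xi=i+1)}{P(\xi=i)}=\frac{n-i}{i+1}\cdot
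\frac{M_{i,m'}(\min J-\tau,\ \max J-\tau,\ 1-\tau)}{M_{n-i-1,m}(\tau-\max I,\ \tau-\min I,\ \tau)}.
\]
For the second sample each length is replaced by the corresponding increment of $T$. Write $\theta_L$ for any of the numbers $\log(\tilde M/M)$ arising from the denominator, and $\theta_R$ for any of those arising from the numerator. As at the end of Lemma 4, (\ref{layer}) and (\ref{cells}) yield the following principle.

\begin{itemize}
\item[$(*)$] If $Q$ is not constant on $K$, then $\theta_L>\theta_R$ cannot hold for all such $\tau$ and all indices. The same is true of $\theta_L<\theta_R$.
\end{itemize}

{\it Step 2: $f$ has a version of bounded variation near $\sigma$.} By symmetry we consider only the right side. If an atom interval starts at $\sigma$, there is nothing to prove. Otherwise choose $t_0\in S$ with $t_0>\sigma$, so close to $\sigma$ that (b) applies, for both samples, to all cells in $[\sigma,t_0]$.

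Let $I,J\subset[\sigma,t_0]$ be adjacent atom intervals with common endpoint $\tau$. By (a), (b) and $(*)$,
\[
|f(\tau+)-f(\tau-)|\le C\,(|I|+|J|+|T(I)|+|T(J)|),
\]
where $|\cdot|$ denotes length on the right and $C$ does not depend on $I$ and $J$. These jumps are therefore summable. Each component of $(\sigma,t_0)\setminus S'$ is made up of consecutive atom intervals. Hence the variations of $f$ on these components have a finite sum. This proves the claim unless $S'$ accumulates at $\sigma$ from the right.

In that case choose $s_1<s_2<t$ in $S'\cap(\sigma,t_0)$. Apply Lemma 2 to the measures $ds$ and $dT$ on $[\sigma,t]$, with $x_1=s_1$ and $s_1<x_2<s_2<x_3<t$. This is allowed because $Q(x_2)<Q(x_3)$. The function
\[
s\mapsto\varphi([s,t])-\tilde\varphi([s,t])\qquad(\sigma\le s\le s_1)
\]
is absolutely continuous, with derivative $D-\tilde De^f$. By (\ref{cells}) it vanishes on $S'$.

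Put $f_0=\log(D/\tilde D)$, which has bounded variation. Then $f=f_0$ almost everywhere on $S'\cap[\sigma,s_1]$, and we redefine $f$ so that this holds everywhere on that set. On each component of $(\sigma,s_1)\setminus S'$ the derivative integrates to zero. So there $f-f_0$ takes both a nonnegative and a nonpositive value, and its absolute value is at most its variation on the component. The total variation of $f-f_0$ is thus at most three times the sum of its variations on the components, which is finite. This proves the claim.

\vspace{0.2cm}{\it Step 3: the maximum is impossible.} Since $\sigma$ maximizes $T(s)-s$, we have $f(\sigma-)\ge0\ge f(\sigma+)$. There are three cases.

\vspace{0.1cm}{\it Case 1: $f$ jumps at $\sigma$, and $\sigma$ is an endpoint of an atom interval.} By symmetry let $\sigma$ be the right endpoint of an atom interval $I$. Let $J$ be the atom interval starting at $\sigma$ if there is one. Otherwise let $J$ run through cells that lie to the right of $\sigma$ and converge to it. By (a), uniformly in $\tau$,
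\[
\theta_L\ge\min\{f(\sigma-),\log\alpha\}-o(1),\qquad
\theta_R\le\max\{f(\sigma+),\log\beta\}+o(1),
\]
with no error terms when $J$ is adjacent to $I$. By (\ref{ab}) the minimum is larger than the maximum. This contradicts $(*)$.

\vspace{0.1cm}In the other two cases we use Lemma 3 with $\varepsilon=\kappa_0/27$, and take cells $I$ and $J$ containing $s-2\eta$ and $s+2\eta$. The resulting $K$ satisfies the conditions of that lemma, and $Q$ is not constant on it. We shall choose $K$ so close to $\sigma$ that (b) and (c) apply.

Put $\lambda_L=\lambda-\varepsilon d$ and $\lambda_R=\lambda+\varepsilon d$. Suppose for the moment that the third arguments of $M$ satisfy
\begin{equation}\label{third}
\tilde z\ge e^{\lambda_L}z\ \mbox{ on the left},\qquad \tilde z\le e^{\lambda_R}z\ \mbox{ on the right}.
\end{equation}
Then (\ref{window}) and (a) give $\theta_L\ge\lambda_L$ and $\theta_R\le\lambda_R$. The improved bound in Lemma 3 gives either $\tilde y'\ge e^{\lambda_L}(1+d/8)y'$ on the left, or $(1+d/8)\tilde y'\le e^{\lambda_R}y'$ on the right. By (a) and (c), the corresponding bound on $\theta$ improves by $\kappa_0\log(1+d/8)\ge\kappa_0d/9$. Therefore
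\begin{equation}\label{gap}
\theta_L-\theta_R\ge\kappa_0d/9-2\varepsilon d=\kappa_0d/27.
\end{equation}

{\it Case 2: $f$ jumps at $\sigma$, and $\sigma$ is not an endpoint of an atom interval.} Since $\nu^-\{\sigma\}>0$, we may take $s=\sigma$. As $\eta\to0$, the interval $K$ shrinks to $\sigma$ while $d$ stays bounded away from zero. By (b), replacing all the third arguments by $\infty$ changes $\theta_L$ and $\theta_R$ by $o(1)$. After this replacement (\ref{third}) holds. So (\ref{gap}) holds up to $o(1)$, which contradicts $(*)$.

\vspace{0.1cm}{\it Case 3: $f(\sigma-)=f(\sigma+)=0$.} The measure $\nu^-$ has mass in every punctured neighbourhood of $\sigma$. Otherwise $T(s)-s$ would be convex, and hence constant, near its largest maximizer. Choose a side of $\sigma$ on which this mass accumulates. As $\nu^-$ is carried by $S$, there are points $t\in S$ on that side arbitrarily close to $\sigma$.

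Take $s$ as in Lemma 3 strictly between $\sigma$ and $t$. For small $\eta$, the interval $K$ also lies between $\sigma$ and $t$. If $t$ is close to $\sigma$, then $\lambda$ is close to $0$, while $\tilde z/z$ is close to $\alpha$ on the left and to $\beta$ on the right. Hence (\ref{third}) follows from (\ref{ab}), and (\ref{gap}) contradicts $(*)$.

\vspace{0.1cm}All three cases are impossible, so $F=\tilde F$. \hfill$\Box$

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arnold, B.C., Balakrishnan, N. and Nagaraja, H.N. (1998). {\it Records}. Wiley, New York.
\item Bairamov, I., Ahsanullah, M. and Pakes, A.G. (2005). A characterization of continuous distributions via regression on pairs of record values. {\it Aust. N. Z. J. Stat.} 47, 543--547.
\item Cox, D.R. (1972). Regression models and life-tables. {\it J. Roy. Statist. Soc. Ser. B} 34, 187--220.
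\item Danielak, K. and Dembi\'nska, A. (2007). On characterizing discrete distributions via conditional expectations of weak record values. {\it Metrika} 66, 129--138.
\item Das Gupta, S., Goswami, A. and Rao, B.V. (1993). On a characterization of uniform distributions. {\it J. Multivariate Anal.} 44, 102--114.
\item Efron, B. (1965). Increasing properties of P\'olya frequency functions. {\it Ann. Math. Statist.} 36, 272--279.
\item Evans, L.C. and Gariepy, R.F. (1992). {\it Measure Theory and Fine Properties of Functions}. CRC Press, Boca Raton.
\item Franco, M. and Ruiz, J.M. (2001). Characterization of discrete distributions based on conditional expectations of record values. {\it Statist. Papers} 42, 101--110.
\item Gill, R.D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. {\it Ann. Statist.} 18, 1501--1555.
\item Karczewski, R. and Weso{\l}owski, J. (2015). Linearity of regression for weak records, revisited. arXiv:1511.00224.
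\item Karlin, S. (1968). {\it Total Positivity}, Vol. I. Stanford University Press.
\item Nagaraja, H.N. (1982). On the non-Markovian structure of discrete order statistics. {\it J. Statist. Plann. Inference} 7, 29--33.
\item Ruiz, J.M. and Navarro, J. (1996). Characterizations based on conditional expectations of the doubled truncated distribution. {\it Ann. Inst. Statist. Math.} 48, 563--572.
\item Stanley, R.P. (1974). Combinatorial reciprocity theorems. {\it Adv. Math.} 14, 194--253.
\item Vervaat, W. (1973). Limit theorems for records from discrete distributions. {\it Stochastic Process. Appl.} 1, 317--334.
\item Yanev, G.P. (2010). Characterizations of exponential distribution via conditional expectations of record values. arXiv:1010.3668.
\item Yanev, G.P. (2012). Characterization of exponential distribution via regression of one record value on two non-adjacent record values. {\it Metrika} 75, 743--760.
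\item Yanev, G.P. (2017). Characterization of exponential distribution through bivariate regression of record values revisited. arXiv:1702.06195.
\item Yanev, G.P. and Ahsanullah, M. (2009). On characterizations based on regression of linear combinations of record values. arXiv:0905.4230.
\item Yanev, G.P., Ahsanullah, M. and Beg, M.I. (2008). Characterizations of probability distributions via bivariate regression of record values. {\it Metrika} 68, 51--64.
\end{list}

\end{document}
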